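# Thinned Neural Tangent Kernel Ensembles Bound the Exact Posterior Error of Non-Smooth Networks with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc uncertainty quantification often linearizes a trained network and reports the variance of a Gaussian process with the empirical Neural Tangent Kernel. The usual justification requires the network to be nearly linear in its weights. We prove one-sided guarantees for every network that is locally Lipschitz in its weights with square-integrable Jacobian, including deep ReLU networks of any width. We assume that the true weights follow a Gaussian prior and that the trained weights are a draw from the exact posterior.

Our ensemble is *thinned*: each member fits a random fraction of the data. For noise-free labels and a suitable thinning rate, a constant multiple of its standard deviation, taken in root mean square over the draw, covers the truth with any prescribed probability. This holds for i.i.d. inputs, and on average along any fixed input sequence. For $n$ i.i.d. noisy examples, including cross-entropy classification, the mean Hellinger variance of the exact posterior is at most an absolute constant times $\mathbb E\operatorname{tr}\Lambda(I+n\Lambda)^{-1/2}$, where $\Lambda$ is the Fisher matrix at the draw. Whenever this quantity is at most one, it is the worst-case order for every prescribed bound on the spectrum. Both ensemble guarantees can fail without thinning. The main tool is a dimension-free decomposition of the Gaussian measure adapted to an arbitrary field of covariance matrices.

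## 1 Introduction

The Bayesian posterior of a neural network (NN) is a natural basis for uncertainty quantification (UQ), but it is rarely computable. Many practical methods linearize the network around its trained weights, which replaces the posterior by a Gaussian process (GP) with the empirical Neural Tangent Kernel (NTK). Examples are the linearized Laplace approximation (LLA) (Immer et al., 2021; Antorán et al., 2022) and NUQLS (Wilson et al., 2025), which samples the noise-free GP by gradient descent from perturbed initializations.

Wilson et al. name the dependence on linearization as a limitation of their method. Their theory identifies what the linear ensemble samples, but does not relate it to the error of the network. Existing justifications rely on wide limits in which the NTK barely depends on the weights (Jacot et al., 2018; Lee et al., 2019; He et al., 2020). Outside those limits, the posterior may have many modes with unrelated tangent features, and a ReLU network has no bounded second derivative with which to control a Taylor remainder.

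We show that first derivatives nevertheless control the exact posterior, and we determine the price of ignoring the other modes.

**Contributions.** In the Bayesian setting of Section 2, we prove the following.

1. For noise-free labels, a thinned version of NUQLS gives valid error bars, with constants independent of the architecture (Theorem 3.3).
2. For general likelihoods and i.i.d. inputs, the exact posterior uncertainty is at most a constant times $\mathbb E\operatorname{tr}\Lambda(I+n\Lambda)^{-1/2}$, which is at most the thinned LLA uncertainty (Theorem 3.5). A matching lower bound determines the worst case for every spectrum (Theorem 4.1).
3. Thinning is unnecessary for i.i.d. inputs if the mean NUQLS variance decays no faster than $n^{-\beta}$ for some $\beta<1$ (Corollary 3.7). This is false for every $\beta>1$ (Proposition 4.2).
4. These upper bounds follow from a new inequality for the Gaussian measure (Theorem 3.1).

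**Remark 1.1 (Scope).** Our bounds say that the ensemble is not overconfident. No converse holds in this generality. The network $\sin(\omega\theta_x)$, with one weight per input $x$, has posterior variance at most one, while its mean linearized variance at an unseen input is of order $\omega^2$.

**Notation.** A network is a jointly measurable function $f(\theta,x)\in\mathbb R^c$ that is locally Lipschitz in $\theta\in\mathbb R^p$. Its Jacobian $J(\theta,x)\in\mathbb R^{c\times p}$ exists for almost every $\theta$ and is set to zero elsewhere. We write $\Gamma=\mathcal N(0,I_p)$, $\mathrm{KL}$ for relative entropy, and $\mathsf I$ for mutual information. A *channel* is a Markov kernel from $\mathbb R^p$ to a finite set.

## 2 Background

**Bayesian Framework.** The true weights $\theta^\star\sim\Gamma$ are independent of the inputs. Labels are either noise-free, $y=f(\theta^\star,x)$, or drawn independently from a density $\pi(y\mid\theta^\star,x)$. In the noise-free case we assume $\mathbb E\|J(\theta^\star,x)\|_F^2<\infty$. A prior $\mathcal N(\bar\theta,\gamma^2I)$ reduces to $\Gamma$ by rescaling.

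The trained weights $\hat\theta$ are a draw from the exact posterior given the training data $\mathcal D$. Thus $\theta^\star$ and $\hat\theta$ are conditionally i.i.d. given $\mathcal D$. In particular, $\hat\theta$ has marginal law $\Gamma$, is independent of the inputs, and interpolates noise-free data.

**Neural Tangent Kernel.** The empirical NTK is $K_\theta(x,x')=J(\theta,x)J(\theta,x')^\top$. For a set $\mathcal I$ of training indices, let $\Pi_{\mathcal I}(\theta)$ be the orthogonal projector onto the span of the rows of $J(\theta,x_i)$, $i\in\mathcal I$.

Suppose $\hat\theta$ interpolates. Gradient descent with a small step on the linearized squared loss over $\mathcal I$, started at $\hat\theta+z$, converges to $\hat\theta+(I-\Pi_{\mathcal I})z$. NUQLS takes $z\sim\Gamma$ and lets $\mathcal I$ be the whole training set. Its total predictive variance $\operatorname{tr}J(I-\Pi_{\mathcal I})J^\top$ is that of the noise-free GP with kernel $K_{\hat\theta}$.

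**Linearized Laplace Approximation.** For noisy labels, take i.i.d. inputs with law $\mu$, and assume that $\sqrt\pi$ is locally Lipschitz in $\theta$. The Fisher matrices are
$$\Lambda_x(\theta)=4\int\nabla\sqrt\pi\,\nabla\sqrt\pi^{\,\top}dy,\qquad \Lambda(\theta)=\int\Lambda_x(\theta)\,\mu(dx),$$
and we assume $\mathbb E\operatorname{tr}\Lambda(\theta^\star)<\infty$. For softmax probabilities $\pi$, the matrix $\Lambda_x=J^\top(\operatorname{diag}\pi-\pi\pi^\top)J$ is the Gauss–Newton matrix of the cross-entropy loss.

At an independent test input $x\sim\mu$, the exact and linearized uncertainties are
$$e_n=4\,\mathbb E\int\operatorname{Var}\Big(\sqrt{\pi(y\mid\theta^\star,x)}\,\Big|\,\mathcal D,x\Big)dy,\qquad u(\mathcal I)=\mathbb E\operatorname{tr}\Lambda_x(\hat\theta)\Big(I+\sum_{i\in\mathcal I}\Lambda_{x_i}(\hat\theta)\Big)^{-1}.$$
The second is obtained from the first by linearizing $\sqrt\pi$ and using the LLA covariance. In classification, $e_n$ bounds the mean of the summed posterior variances of the class probabilities. It therefore bounds the mean variance of the maximum softmax probability, the score proposed by Wilson et al. (2025).

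**Related Works.** Appendix B discusses earlier bounds and the sources of the techniques we use.

## 3 Thinned NUQLS

### 3.1 Motivation and High-level Overview

A linearized ensemble can miss uncertainty about *which* features the network uses. A single tangent direction may hide a choice among many modes. The linear model learns that direction from one example, whereas the choice can take many examples to resolve. We therefore keep some variance in the directions that are learned early.

> **Algorithm 1 (Thinned NUQLS).** Input: weights $\hat\theta$ and parameters $\rho\in(0,1]$, $a\in(0,1)$. Independently for each member:
> 1. Draw $U$ uniformly from $(0,1)$ and set $R=\rho U^{1/a}$.
> 2. Form $\mathcal I$ by keeping each training point independently with probability $R$.
> 3. Draw $z\sim\Gamma$ and fit the linearized network to the points in $\mathcal I$, starting from $\hat\theta+z$.

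The covariance of a member's weights and its total predictive variance are
$$M(\theta)=\mathbb E_{\mathcal I}\,[I-\Pi_{\mathcal I}(\theta)],\qquad \sigma^2=\operatorname{tr}J(\hat\theta,x)M(\hat\theta)J(\hat\theta,x)^\top.$$

The analysis has two steps. First, a message about the weights carrying $O(\mathbb E\operatorname{tr}(M^{-1}-I))$ nats reduces the variance of the *nonlinear* network to $O(\mathbb E\sigma^2)$. Second, thinning makes this message short compared with the sample size, so a posterior draw can seldom be harmed by not having received it.

### 3.2 Theoretical Analysis

Proofs are in Appendix A. We begin with the decomposition of the prior.

**Theorem 3.1.** Let $\theta\sim\Gamma$, and let $S(\theta)$ be any measurable field of positive semidefinite matrices with $r=\mathbb E\operatorname{tr}S(\theta)<\infty$. Let $m$ be a $\sigma$-finite measure with $L^2(m)$ separable. Let $F(\theta)=g(\theta,\cdot)$, where $g$ is jointly measurable, locally Lipschitz in $\theta$, and $\int\mathbb E(g^2+|\nabla g|^2)\,dm<\infty$. Then there is a channel $\theta\to Z$ with
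$$\mathsf I(\theta;Z)\le 8r,\qquad \mathbb E\big\|F(\theta)-\mathbb E[F(\theta)\mid Z]\big\|_{L^2(m)}^2\le 8\int\mathbb E\big\langle\nabla g,(I+S)^{-1}\nabla g\big\rangle\,dm.$$

For constant $S$, one would observe $S^{1/2}\theta$ in Gaussian noise and apply the Poincaré inequality. For varying $S$ this fails, because the observed directions themselves reveal information about $\theta$. Theorem 3.1 places no restriction on how quickly those directions turn.

Set $\kappa=c\rho a/(1-a)$.

**Lemma 3.2.** For any $\theta$ and any $n$ training inputs, $\operatorname{tr}(M(\theta)^{-1}-I)\le n\kappa$.

We consider two protocols. Each has a test input $x$ and a test index $\xi$.

- **(Arbitrary inputs)** Fix any sequence $x_1,\dots,x_n$ and draw $t$ uniformly from $\{1,\dots,n\}$. Train on the first $t-1$ examples, and set $x=x_t$ and $\xi=t$.
- **(I.i.d. inputs)** Draw $x_1,\dots,x_n,x$ independently from $\mu$. Train on the $n$ examples, and set $\xi=x$.

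The first protocol allows any distribution shift fixed in advance. Write $\Delta=|f(\hat\theta,x)-f(\theta^\star,x)|$ for the error of the nonlinear network.

**Theorem 3.3 (Coverage).** Suppose the labels are noise-free, and let $\bar\sigma(\xi)^2=\mathbb E[\sigma^2\mid\xi]$. Under either protocol, for every $K>0$,
$$\mathbb P\big(\Delta>K\bar\sigma(\xi)\big)\le\frac{166}{K^2}+13\kappa.\tag{1}$$
More generally, let $w(\theta,\xi)>0$ be measurable and locally Lipschitz in $\theta$. Set $\eta^2=\langle\nabla\log w,M\nabla\log w\rangle$, with $w$ and $\eta$ evaluated at $(\hat\theta,\xi)$. Then for every $b>0$,
$$\mathbb P\big(\Delta>e^b w\big)\le 166\,\mathbb E\frac{\sigma^2}{w^2}+820\,\frac{\mathbb E\eta^2}{b^2}+13\kappa.\tag{2}$$

For example, $a=1/2$, $\rho=\delta/(26c)$ and $K^2=332/\delta$ give coverage at least $1-\delta$.

**Remark 3.4 (Error bars from a single network).** The bar in (1) is averaged over $\hat\theta$. Inequality (2) also treats the bar that one network actually reports. In the first protocol, suppose $\sigma$ is positive and locally Lipschitz in the weights. Taking $w=\sqrt K\sigma$ and $b=\frac12\log K$ for $K>1$ gives
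$$\mathbb P(\Delta>K\sigma)\le\frac{166}K+\frac{3280\,\mathbb E\eta^2}{\log^2K}+13\kappa.$$
Here $\eta^2$ is the ensemble's linearized variance for its own log error bar. Proposition 4.2 shows that a single network's bar does need some additional condition.

**Theorem 3.5 (General likelihoods).** For $n$ i.i.d. noisy examples as in Section 2, there is an absolute constant $C$ such that
$$e_n\le C\,\mathbb E\operatorname{tr}\Lambda(\hat\theta)\big(I+n\Lambda(\hat\theta)\big)^{-1/2}\le C\,u(\mathcal I),\tag{3}$$
where $\mathcal I$ is thinned with $\rho=1$ and $a=1/2$, and $u(\mathcal I)$ includes the average over $\mathcal I$.

**Remark 3.6 (Connections to the marginal likelihood).** Fix the inputs, and add independent $\mathcal N(0,\tau^2I)$ noise to the outputs. For a linear network with NTK Gram matrix $\mathbf K$, the information gain $\mathsf I(\theta^\star;\mathcal D)$ equals $\frac12\log\det(I+\mathbf K/\tau^2)$. For every network with square-integrable Jacobian,
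$$\mathsf I(\theta^\star;\mathcal D)\le16\,\mathbb E\operatorname{tr}\big[(I+\mathbf K_{\hat\theta}/\tau^2)^{1/2}-I\big].$$
Indeed, let $F$ be the stacked outputs divided by $\tau$, let $\mathbf J$ be its Jacobian, and apply Theorem 3.1 with $S=(I+\mathbf J^\top\mathbf J)^{1/2}-I$. Then use $\mathsf I(\theta^\star;\mathcal D)\le\mathsf I(\theta^\star;Z)+\frac12\mathbb E\|F-\mathbb E[F\mid Z]\|^2$ and $s/\sqrt{1+s}\le2(\sqrt{1+s}-1)$.

**The Punchline.** When the linearized variance decays slowly with the sample size, thinning changes it only by a constant factor. The original methods then inherit the guarantees.

**Corollary 3.7 (Ensembles without thinning).** Let the inputs be i.i.d.

- **(NUQLS)** For noise-free labels, let $v_k(x)$ be the NUQLS variance at $x$ with $k$ training points, averaged over the weights and training inputs. Suppose that, for some $A\ge1$ and $0\le\beta<1$,
$$v_k(x)\le A\Big(\frac{n+1}{k+1}\Big)^\beta v_n(x)\qquad\text{for }0\le k\le n\text{ and almost every }x.\tag{4}$$
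Then for every $\delta\in(0,1)$,
$$\mathbb P\Big(\Delta^2>\frac{664\,A\,(52c)^\beta}{((1-\beta)\delta)^{1+\beta}}\,v_n(x)\Big)\le\delta.$$
- **(LLA)** For noisy labels, suppose $p\ge n$ and the eigenvalues of $\Lambda(\hat\theta)$ almost surely satisfy $A^{-1}j^{-\alpha}\le\lambda_j\le Aj^{-\alpha}$ for $j\le p$, where $1<\alpha<2$. Then $e_n\le C(A,\alpha)\,u(\{1,\dots,n\})$.

Condition (4) involves only the linearized model and can be examined by fitting it to subsamples. For comparison, the limiting ReLU NTK on the sphere in $\mathbb R^d$ has spectral exponent $d/(d-1)$ (Bietti & Bach, 2021), which lies in $(1,2)$ for $d\ge3$.

## 4 Examples

Both examples use a winner-take-all unit with weights $\theta\in\mathbb R^d$ and input $s\in\{\pm1\}^d$:
$$h(\theta,s)=\sum_{i=1}^d s_i\Big(\theta_i-\max_{j\ne i}\theta_j\Big)_+.\tag{5}$$
It is continuous and piecewise linear in $\theta$, and its NTK has rank one almost everywhere. Yet identifying the winning index takes about $\log_2d$ examples.

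### 4.1 Classification

**Theorem 4.1.** There is an absolute constant $c_1>0$ with the following property. For every $n\ge1$ and $\lambda_1\ge\dots\ge\lambda_k>0$, there are an input distribution and a binary softmax classifier, with logits piecewise linear in its weights, such that:

- almost surely, $\Lambda(\hat\theta)$ has rank at most $k$ and its $j$th largest eigenvalue is at most $\lambda_j$;
- the exact uncertainty satisfies
$$e_n\ge c_1\min\Big\{1,\sum_{j=1}^k\frac{\lambda_j}{\sqrt{1+n\lambda_j}}\Big\}.$$

For every $n$ there is also such a classifier with $e_n\ge c_1$ and $u(\{1,\dots,n\})\le1/n$.

Since $e_n\le4$ always, Theorems 3.5 and 4.1 together show that the displayed minimum is, up to absolute constants, the largest uncertainty compatible with these eigenvalue bounds.

### 4.2 Noise-Free Regression

**Proposition 4.2.** Let $n\ge1$. The following hold for suitable i.i.d. inputs.

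1. For every $\beta>1$, some network with two outputs satisfies (4) with $A=6$ and has $\mathbb P\big(\Delta^2\ge\frac14n^{\beta-1}v_n(x)\big)\ge1/13$.
2. Some network has $\mathbb P(\Delta>0,\ \sigma=0)\ge1/7$ for all thinning parameters.

Thus $\beta=1$ is the threshold for NUQLS in Corollary 3.7, and $\bar\sigma$ cannot in general be replaced by $\sigma$ in (1).

## 5 Conclusion

Under a well-specified Gaussian prior, thinned linearized ensembles bound the error of the exact nonlinear posterior without any assumption of approximate linearity, width or higher smoothness. For noisy labels, the worst-case cost of nonlinearity is to replace $(I+n\Lambda)^{-1}$ by $(I+n\Lambda)^{-1/2}$. For slowly decaying power-law spectra, this costs only a constant factor.

**Limitation.** The guarantees average over the prior, and $\hat\theta$ is an exact posterior draw. We prove nothing about a fixed teacher or about weights produced by a particular optimizer. We use the population variance of fully trained ensemble members. We have not verified the hypotheses of Corollary 3.7 for a specific finite architecture, and the boundary case $\beta=1$ remains open. The constants are not optimized and are too large for direct calibration: our proof of (3) gives $C=10500$.

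## A Proofs

Let $P_T(\theta,\cdot)=\mathcal N(e^{-T}\theta,(1-e^{-2T})I)$. We use four standard results.

- **Donsker–Varadhan (DV).** $\mathrm{KL}(\nu\|\nu')=\sup_g\{\int g\,d\nu-\log\int e^gd\nu'\}$, with the supremum over bounded measurable $g$.
- **Hypercontractivity** (Nelson, 1973). $\|P_Tg\|_{L^s(\Gamma)}\le\|g\|_{L^2(\Gamma)}$ for $s=1+e^{2T}$.
- **Föllmer's entropy bound** (see Lehec, 2013). If $W$ is a Brownian motion and $u$ is progressively measurable, the law of $W+\int_0^\cdot u\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^T|u|^2dt$ with respect to Wiener measure.
- **Time reversal** (Haussmann & Pardoux, 1986). Consider a diffusion with Lipschitz coefficients, drift $b$, diffusion matrix $D$, and smooth positive marginal densities $\varrho$. Its reversal has diffusion matrix $D$ and drift $-b+\operatorname{div}(D\varrho)/\varrho$, both at the reversed time.

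### A.1 The decomposition

We first construct a transition that is slow in the directions penalized by $S$, but close to $P_T$ in entropy.

**Lemma A.1.** Let $S$ be smooth, compactly supported and positive semidefinite, let $r=\mathbb E\operatorname{tr}S$, and let $T>0$. There is a kernel $Q$ preserving $\Gamma$ such that, for $\theta\sim\Gamma$ and $\theta'\sim Q(\theta,\cdot)$,
$$\mathbb E(g(\theta)-g(\theta'))^2\le4T\,\mathbb E\langle\nabla g,(I+S)^{-1}\nabla g\rangle\tag{6}$$
for all locally Lipschitz $g$ with $g,|\nabla g|\in L^2(\Gamma)$, and
$$\mathbb E\,\mathrm{KL}\big(Q(\theta,\cdot)\,\|\,P_T(\theta,\cdot)\big)\le r.\tag{7}$$

*Proof.* For a vector field $v$, write $\nabla^*v=\langle\theta,v\rangle-\operatorname{div}v$, and apply $\nabla^*$ to matrices row by row. Set $\phi_t=\sqrt{1-t/T}$ and $M_t=(I+\phi_tS)^{-1}$. Solve
$$d\theta_t=-\nabla^*M_t(\theta_t)\,dt+\sqrt2\,M_t^{1/2}(\theta_t)\,dW_t,\qquad\theta_0\sim\Gamma.$$
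The coefficients are Lipschitz in $\theta$, uniformly in $t$. The generator $\mathcal L_tg=-\nabla^*(M_t\nabla g)$ is symmetric in $L^2(\Gamma)$, so $\theta_t\sim\Gamma$ for all $t$. By the time reversal formula, $\theta_{T-t}$ solves the same equation with $M_{T-t}$ and a Brownian motion $\overline W$. Let $Q$ be the transition from time $0$ to time $T$.

For a bounded vector field $v_s(\theta)$ on a time interval $[0,t]$, let
$$\mathsf M(v)=\sqrt2\int_0^t\langle v_s,M_s^{1/2}dW_s\rangle.$$
Let $\overline{\mathsf M}(v)$ be the corresponding Itô integral against $\overline W$, along the same piece of path run backwards. Both have second moment $2\int_0^t\mathbb E\langle v_s,M_sv_s\rangle ds$.

*Step 1: displacement.* For $g\in C_c^\infty$, apply Itô's formula in both directions and subtract. The terms $\int\mathcal L_tg\,dt$ cancel, leaving
$$g(\theta_T)-g(\theta_0)=\tfrac12\big(\mathsf M(\nabla g)-\overline{\mathsf M}(\nabla g)\big).$$
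The second moment is therefore at most $2\int_0^T\mathbb E\langle\nabla g,M_t\nabla g\rangle dt$. Since $M_t\preceq\phi_t^{-1}(I+S)^{-1}$ and $\int_0^T\phi_t^{-1}dt=2T$, we obtain (6). It extends to the stated class by density of $C_c^\infty$ in the Gaussian Sobolev space.

*Step 2: deviation from the Ornstein–Uhlenbeck process.* Let $v$ be $C^1$ and compactly supported in space. Its forward and backward Itô integrals against the path equal $\mathsf M(v)$ and $\overline{\mathsf M}(v)$ respectively, each minus $\int\langle v,\nabla^*M\rangle ds$. Their Riemann sums add to $-\sum_k\langle v_{s_{k+1}}-v_{s_k},\theta_{s_{k+1}}-\theta_{s_k}\rangle$, which converges in probability to $-2\int\operatorname{tr}(M\nabla v)ds$. Hence
$$\mathsf M(v)+\overline{\mathsf M}(v)=2\int_0^t\nabla^*(M_sv_s)\,ds.\tag{8}$$

Because $\nabla^*I=\theta$, we can write $d\theta_t=-\theta_tdt+\sqrt2\,dW_t+dH_t$, where
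$$dH_t=\nabla^*(I-M_t)\,dt+\sqrt2\,(M_t^{1/2}-I)\,dW_t.$$
Let $t<T$, and let $\zeta$ be a deterministic $C^1$ function on $[0,t]$. Apply (8) to each column of $\zeta(s)(M_s^{-1}-I)$. This gives
$$\int_0^t\zeta\,dH=\frac1{\sqrt2}\int\zeta\,(M^{-1/2}+M^{1/2}-2I)\,dW+\frac1{\sqrt2}\int\zeta\,(M^{-1/2}-M^{1/2})\,d\overline W.$$
For $x\ge1$ we have $0\le x+x^{-1}-2\le x-x^{-1}$ and $(x-x^{-1})^2\le x^2-1$. So the square of each matrix above is at most $M_s^{-1}-I=\phi_sS$. The Itô isometry and the triangle inequality yield
$$\mathbb E\Big|\int_0^t\zeta\,dH\Big|^2\le2r\int_0^t\zeta(s)^2\phi_s\,ds.\tag{9}$$
No derivative of $S$ appears in this bound.

*Step 3: absorbing the deviation into a drift.* Put $k(s)=e^{s-T}$ and $\ell(s)=\int_s^Tk^2$. Variation of constants gives
$$\theta_T=e^{-T}\theta_0+\sqrt2\int_0^Tk\,dW+\int_0^Tk\,dH.$$
For $t<T$, define the adapted processes $Y_t=\int_0^t(k/\ell)\,dH$ and $u_t=k(t)Y_t/\sqrt2$. By (9), Tonelli's theorem and $\ell(s)\ge(T-s)k(s)^2$,
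$$\mathbb E\int_0^T|u_t|^2dt\le r\int_0^T\frac{k(s)^2\phi_s}{\ell(s)}\,ds\le r\int_0^T\frac{\phi_s}{T-s}\,ds=2r.$$
Integration by parts gives $\sqrt2\int_0^tku\,ds=\int_0^tk\,dH-\ell(t)Y_t$. By (9),
$$\mathbb E|\ell(t)Y_t|^2\le2r\,\ell(t)^2\int_0^t\frac{k^2}{\ell^2}\,ds\le2r\,\ell(t),$$
which tends to zero as $t\to T$. Consequently
$$\theta_T=e^{-T}\theta_0+\sqrt2\int_0^Tk\,(dW+u\,dt).$$
With $u=0$, this functional of the driving path has law $P_T(\theta_0,\cdot)$. Conditioning on $\theta_0$, Föllmer's bound and data processing give (7). ∎

*Proof of Theorem 3.1.* Write $\mathcal E=\int\mathbb E\langle\nabla g,(I+S)^{-1}\nabla g\rangle dm$. First suppose $S$ is smooth and compactly supported, and take $(\theta,\theta')$ from Lemma A.1 with $T=0.99$. Every channel output below is conditionally independent of $\theta'$ given $\theta$.

*Step 1: information contracts, up to a defect.* Let $s=1+e^{2T}$, so that $2/s<0.243$. Let $D(\theta)$ be the relative entropy in (7). For bounded $\varphi$ and any law $\nu$, two applications of DV give
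$$\begin{aligned}\int\varphi\,d(\nu Q)&\le2\int D\,d\nu+2\int\log P_Te^{\varphi/2}\,d\nu\\&\le2\int D\,d\nu+\frac2s\mathrm{KL}(\nu\|\Gamma)+2\log\|P_Te^{\varphi/2}\|_{L^s(\Gamma)}.\end{aligned}$$
By hypercontractivity, the last term is at most $\log\int e^\varphi d\Gamma$. Take the supremum over $\varphi$, and then average over the conditional laws $\nu$ of $\theta$ given $Z$. Since $\theta'\sim\Gamma$, every channel satisfies
$$\mathsf I(Z;\theta')\le2r+0.243\,\mathsf I(Z;\theta).\tag{10}$$

*Step 2: a nearly optimal bottleneck.* By (10), the supremum over channels of $\mathsf I(Z;\theta')-\frac12\mathsf I(Z;\theta)$ lies in $[0,2r]$. For $0<\tau\le1$, let $Z=Z_\tau$ come within $\tau^4$ of it. Then (10) gives
$$\mathsf I(Z_\tau;\theta)\le(2r+\tau^4)/0.257\le7.8r+4\tau^4.$$

Let $|\varphi|\le1$. Append to $Z$ a random sign $B$ with $\mathbb E[B\mid\theta,\theta',Z]=\tau\varphi(\theta)$. The pair $(Z,B)$ is again a channel output. By near-optimality and the chain rule,
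$$\mathsf I(B;\theta'\mid Z)-\tfrac12\mathsf I(B;\theta\mid Z)\le\tau^4.$$

Put $V=\mathbb E\operatorname{Var}(\varphi(\theta)\mid Z)$ and $V'=\mathbb E\operatorname{Var}(\varphi(\theta)\mid Z,\theta')$. The entropy of a sign with mean $x$ falls short of $\log2$ by an amount between $x^2/2$ and $x^2/2+x^4$. Therefore
$$\mathsf I(B;\theta\mid Z)\le\tfrac12\tau^2V+\tau^4,\qquad\mathsf I(B;\theta'\mid Z)\ge\tfrac12\tau^2(V-V')-\tau^4.$$
Combining the last three inequalities,
$$V\le2V'+10\tau^2\le2\,\mathbb E(\varphi(\theta)-\varphi(\theta'))^2+10\tau^2.$$

By rescaling and summing,
$$\limsup_{\tau\to0}\mathbb E\|F-\mathbb E[F\mid Z_\tau]\|^2\le2\,\mathbb E\|F(\theta)-F(\theta')\|^2$$
whenever $F$ has finitely many nonzero coordinates in an orthonormal basis, all bounded. Such maps are dense in $L^2(\Gamma;L^2(m))$. The square roots of both expectations are Lipschitz in $F$, uniformly in $\tau$, so the inequality holds for our $F$. By (6), its right side is at most $7.92\,\mathcal E$.

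*Step 3: general $S$.* If $r=0$ or $\mathcal E=0$, a constant $Z$ suffices by the Gaussian Poincaré inequality. Otherwise, truncate and mollify $S$ to obtain smooth, compactly supported, positive semidefinite fields converging to $S$ in $L^1(\Gamma)$ and almost everywhere. Their values of $r$ converge, and so do their values of $\mathcal E$, by domination by $|\nabla g|^2$. Since $7.8$ and $7.92$ are below $8$, a close enough approximation and a small enough $\tau$ give the theorem. ∎

### A.2 Coverage

*Proof of Lemma 3.2.* Give the training points independent uniform marks $U_i$, and keep point $i$ when $U_i<R$. Condition on the marks and relabel so that they increase. Let $\Pi_j=\Pi_{\{1,\dots,j\}}$.

The range of $\Pi_j-\Pi_{j-1}$ has dimension at most $c$, and on it $I-\Pi_{\mathcal I}$ acts as $\mathbf 1\{R\le U_j\}$. On $\ker\Pi_n$ it acts as the identity. Its average over $R$ therefore has eigenvalue $\min\{1,(U_j/\rho)^a\}$ on the $j$th block and $1$ on the remainder. Since the trace of the inverse is convex, averaging over the marks gives
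$$\operatorname{tr}(M^{-1}-I)\le cn\int_0^\rho\big((\rho/u)^a-1\big)\,du=n\kappa.\qquad∎$$

*Proof of Theorem 3.3.* Inequality (1) follows from (2) by taking $w=K\bar\sigma(\xi)+\varepsilon$ and letting $b$ and $\varepsilon$ tend to zero. To prove (2), we may assume that
$$\mathcal E=\mathbb E\big[2\sigma^2/w^2+\pi^2\eta^2/b^2\big]<\infty.$$

*Step 1: the matrix field.* For arbitrary inputs, let $\overline M(\theta)$ be the ensemble covariance built from all $n$ inputs. It is dominated by the covariance built from any prefix. For i.i.d. inputs, let $\overline M(\theta)$ be the average of $M(\theta)$ over the training inputs. In both cases $S=\overline M^{-1}-I$ is positive semidefinite, and $\operatorname{tr}S\le n\kappa$ by Lemma 3.2 and convexity.

*Step 2: encoding a prediction and its width.* Let $\chi(l)=\sqrt2\sin(\pi l)\mathbf 1_{[0,1]}(l)$ and $\Psi(v)=(4/\pi)^{c/4}e^{-2|v|^2}$. Define a unit vector of $L^2(\mathbb R\times\mathbb R^c)$ by
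$$\Phi(y,w)(l,v)=b^{-1/2}\chi\Big(\frac{l-\log w}b\Big)\Psi(v-e^{-l}y).$$
Two translates of $\Psi$ at distance $d$ have inner product $e^{-d^2}$. On the support of $\Phi(y,w)$ we have $w\le e^l\le e^bw$. Hence $\langle\Phi(y,w),\Phi(y',w')\rangle\le\exp(-|y-y'|^2/(e^bw)^2)$, and so
$$\|\Phi(y,w)-\Phi(y',w')\|<1\quad\Longrightarrow\quad|y-y'|<e^bw.\tag{11}$$

Set $F(\theta)(\xi)=\Phi(f(\theta,x),w(\theta,\xi))$. The identities $\int\chi'^2=\pi^2$, $\int\Psi\nabla\Psi=0$ and $\int\nabla\Psi\nabla\Psi^\top=2I$ give
$$\iint\langle\nabla F,\overline M\nabla F\rangle\,dl\,dv\le\frac{2\operatorname{tr}J\overline MJ^\top}{w^2}+\frac{\pi^2}{b^2}\langle\nabla\log w,\overline M\nabla\log w\rangle.$$
Since $\hat\theta$ is independent of the inputs and of $\xi$, the mean of the right side is at most $\mathcal E$. The unweighted energy is also finite, because $\overline M$ is at least the identity times the positive probability that none of the $n$ points is kept.

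Theorem 3.1 now supplies a channel with $\mathsf I(\theta;Z)\le8n\kappa$. Write $F_z=\mathbb E[F(\theta)\mid Z=z]$. With $\xi$ independent of $(\theta,Z)$, Markov's inequality gives
$$q:=\mathbb P\big(\|F(\theta)(\xi)-F_Z(\xi)\|\ge\tfrac12\big)\le32\,\mathcal E.$$
Define
$$\mathcal A(z,\xi)=\big\{y:\|\Phi(y,w')-F_z(\xi)\|<\tfrac12\text{ for some }w'>0\big\},$$
so that $\mathbb P(f(\theta,x)\notin\mathcal A(Z,\xi))\le q$.

*Step 3: the data replace the message.* Apply the channel independently to $\theta^\star$ and $\hat\theta$, obtaining $Z^\star$ and $\hat Z$. We claim that
$$(1-e^{-1})\,\mathbb P\big(f(\theta^\star,x)\notin\mathcal A(\hat Z,\xi)\big)\le q+8\kappa.\tag{12}$$
Both cases use $\log\mathbb Ee^{-\mathbf 1_E}\le-(1-e^{-1})\mathbb P(E)$, valid for any event $E$.

- **(Arbitrary inputs)** Fix $t$ and condition on $y_1,\dots,y_{t-1}$. The law of $(\hat Z,y_t)$ is then the product of the marginals of $(Z^\star,y_t)$. Applying DV to $-\mathbf 1\{y\notin\mathcal A(z,t)\}$ and averaging gives
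$$(1-e^{-1})\mathbb P(y_t\notin\mathcal A(\hat Z,t))\le\mathbb P(y_t\notin\mathcal A(Z^\star,t))+\mathsf I(Z^\star;y_t\mid y_1,\dots,y_{t-1}).$$
The information terms sum to $\mathsf I(Z^\star;y_1,\dots,y_n)\le8n\kappa$. Averaging over $t$ proves (12).

- **(I.i.d. inputs)** Data processing gives $\mathsf I(\hat Z;\theta^\star,x_1,\dots,x_n)\le\mathsf I(\hat Z;\hat\theta)\le8n\kappa$. Consider
$$(1-e^{-1})\,n\,\mu\{x:f(\theta^\star,x)\notin\mathcal A(\hat Z,x)\}-\sum_{i=1}^n\mathbf 1\{f(\theta^\star,x_i)\notin\mathcal A(\hat Z,x_i)\}.$$
If $\hat Z$ is replaced by an independent copy, the exponential of this variable has mean at most one. By DV, the variable has mean at most $8n\kappa$. Each indicator has mean at most $q$, because $f(\theta^\star,x_i)=f(\hat\theta,x_i)$ and $(\hat\theta,\hat Z)$ is independent of $x_i$. This proves (12).

Finally, if $\|F(\hat\theta)(\xi)-F_{\hat Z}(\xi)\|<\frac12$ and $f(\theta^\star,x)\in\mathcal A(\hat Z,\xi)$, then (11) gives $\Delta<e^bw$. Thus
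$$\mathbb P(\Delta>e^bw)\le q+\frac{q+8\kappa}{1-e^{-1}}\le83\,\mathcal E+13\kappa,$$
which implies (2). ∎

### A.3 General likelihoods and unthinned ensembles

*Proof of Theorem 3.5.* Let $b_n=\mathbb E\operatorname{tr}\Lambda(I+n\Lambda)^{-1/2}$. Apply Theorem 3.1 to the unit vector $F(\theta)=\sqrt{\pi(\cdot\mid\theta,\cdot)}\in L^2(\mu\otimes dy)$, with
$$S=(I+n\Lambda)^{1/2}-I\preceq n\Lambda(I+n\Lambda)^{-1/2}.$$
This gives $\mathsf I(\theta;Z)\le8nb_n$ and $\mathbb E\|F-\mathbb E[F\mid Z]\|^2\le2b_n$. Redraw $\tilde\theta$ from the law of $\theta$ given $Z$. Then $\mathsf I(\theta;\tilde\theta)\le8nb_n$ and $\mathbb E\|F(\theta)-F(\tilde\theta)\|^2\le4b_n$.

Perform this operation independently on $\theta^\star$ and $\hat\theta$, and call the resulting values of $F$ respectively $v$ and $\hat v$. Put
$$F^\star=F(\theta^\star),\qquad\epsilon=\|F^\star-v\|,\qquad d=\|v-\hat v\|,\qquad\psi=\frac{\hat v-v}{\hat v+v},$$
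with $0/0=0$. Note that $|\psi|\le1$ and $\|v\psi\|\le d$.

Let $\bar v=(v+\hat v)/2$. Then $v=\bar v(1-\psi)$, $\int\bar v^2\psi=0$ and $\int\bar v^2\psi^2=d^2/4$. Hence
$$\int v^2\psi=\int\bar v^2(\psi-2\psi^2+\psi^3)\le-d^2/4.$$
Expanding $F^\star=v+(F^\star-v)$ gives
$$\int(F^\star)^2\psi\le-d^2/4+2\epsilon d+\epsilon^2,\qquad\int(F^\star)^2\psi^2\le(\epsilon+d)^2.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, together with $2\epsilon d\le d^2/8+8\epsilon^2$, we obtain
$$\log\int(F^\star)^2e^{\psi/32}\le\frac{145\epsilon^2-d^2}{512}.\tag{13}$$

Given $(\theta^\star,v)$, the examples are i.i.d. with density $(F^\star)^2$. By data processing, $\mathsf I(\hat v;\theta^\star,v,\mathcal D)\le8nb_n$. Applying DV against an independent copy of $\hat v$ therefore gives
$$\frac1{32}\,\mathbb E\sum_{i=1}^n\psi(x_i,y_i)-n\,\mathbb E\log\int(F^\star)^2e^{\psi/32}\le8nb_n.$$
The first expectation is zero, since $v$ and $\hat v$ are exchangeable given $\mathcal D$ and swapping them changes the sign of $\psi$. With (13), this yields $\mathbb Ed^2\le145\cdot4b_n+512\cdot8b_n=4676\,b_n$. By the triangle inequality in $L^2$,
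$$e_n=2\,\mathbb E\|F(\theta^\star)-F(\hat\theta)\|^2\le2(4+\sqrt{4676})^2b_n\le10500\,b_n.$$

For the second inequality in (3), condition on $\hat\theta$ and $U$. The mean of $\sum_{i\in\mathcal I}\Lambda_{x_i}$ is $nU^2\Lambda$. Operator convexity of the inverse gives $u(\mathcal I)\ge\mathbb E\operatorname{tr}\Lambda(I+nU^2\Lambda)^{-1}$. For each eigenvalue $\lambda>0$, put $z=\sqrt{n\lambda}$. Then
$$\int_0^1\frac{du}{1+z^2u^2}=\frac{\arctan z}z\ge\frac1{\sqrt{1+z^2}},$$
so $u(\mathcal I)\ge b_n$. ∎

*Proof of Corollary 3.7.* For NUQLS, take $a=(1+\beta)/2$ and $\rho=(1-\beta)\delta/(52c)$, so that $13\kappa\le\delta/2$. Given $R$, the size $N=|\mathcal I|$ is binomial and $\mathbb E[(n+1)/(N+1)\mid R]\le1/R$. By (4) and Jensen's inequality,
$$\bar\sigma(x)^2=\mathbb E\,v_N(x)\le A\,v_n(x)\,\mathbb ER^{-\beta}\le\frac{2A\rho^{-\beta}}{1-\beta}\,v_n(x).$$
Now apply (1) with $K^2=332/\delta$.

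For LLA, splitting the sum at $j=n^{1/\alpha}$ gives
$$b_n\le\mathbb E\sum_j\min\{\lambda_j,\sqrt{\lambda_j/n}\}\le C(A,\alpha)\,n^{1/\alpha-1}.$$
Operator convexity gives
$$u(\{1,\dots,n\})\ge\mathbb E\sum_j\frac{\lambda_j}{1+n\lambda_j}\ge\frac{\lfloor n^{1/\alpha}\rfloor}{(1+A)n}.$$
The claim follows from (3). ∎

### A.4 The examples

Take $d=2^L+1$ in (5), with $L\ge1$ and uniform inputs. Then $h(\theta,s)=Gs_{i^\star}$, where $i^\star$ is the index of the largest weight and $G$ is the gap between the two largest. The gradient is $s_{i^\star}$ times a vector of squared norm $2$ that does not depend on $s$. By symmetry, $i^\star$ is uniform and independent of $G$.

Let $\varphi$ and $\Phi_0$ be the standard normal density and distribution function. Then
$$\mathbb P(G>t)=d\int\varphi(x+t)\Phi_0(x)^{d-1}dx=\mathbb E\exp\big(-t\max_i\theta_i-t^2/2\big).$$
Since $\mathbb E\max_i\theta_i\le\sqrt{2\log d}\le2\sqrt L$, Jensen's inequality gives
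$$\mathbb P\big(G>1/(4\sqrt L)\big)\ge e^{-17/32}>\tfrac12.\tag{14}$$

Now reveal $G$, together with $n'\le L$ inputs and their signs $s_{i^\star}$. Conditionally, $i^\star$ is uniform on the set $\mathcal C$ of indices consistent with those signs. The variable $|\mathcal C|-1$ is $\mathrm{Bin}(2^L,2^{-n'})$ and independent of $G$. Therefore
$$\mathbb E\big[1-1/|\mathcal C|\big]\ge(1-e^{-1})/2.\tag{15}$$

*Proof of Theorem 4.1.* Take $\omega_1,\dots,\omega_k>0$ with sum at most one, and put $L_j=\lceil2n\omega_j\rceil$. Use $k$ units with separate weights, the $j$th of dimension $2^{L_j}+1$. With probability $\omega_j$, the input is $(j,s)$ with $s$ uniform, and the log-odds are $\sqrt{L_j}\,h(\theta^{(j)},s)$. With the remaining probability, the input is a dummy with log-odds zero.

The Fisher matrix is block diagonal. Its $j$th block has rank one, with eigenvalue at most $\omega_jL_j/2\le\omega_j/2+n\omega_j^2$.

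Reveal all gaps and all winning signs on the training inputs. This can only reduce the mean conditional variance, and the labels then carry no further information. By Markov's inequality, unit $j$ receives at most $L_j$ training inputs with probability at least $1/2$. On the independent event in (14), the two possible values of $\sqrt{\pi(1\mid\theta^\star,(j,s))}$ differ by at least an absolute constant $c_0>0$. The conditional variance of $s_{i^\star}$, averaged over a test input $s$, is $1-1/|\mathcal C|$. By (15),
$$e_n\ge\frac{c_0^2}{13}\sum_j\omega_j.$$

Let $t_j=\lambda_j/\sqrt{1+n\lambda_j}$, and choose $\omega_j=t_j/(2\max\{1,\sum_it_i\})$. Since $t_j\le\lambda_j$ and $nt_j^2\le\lambda_j$, the eigenvalue bounds hold. The first claim follows with $c_1=c_0^2/26$.

For the last claim, take $k=1$ and $\omega_1=1$. Then $\Lambda_x=\Lambda$ for every input, and this matrix has rank one. Hence $u(\{1,\dots,n\})\le1/n$. ∎

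*Proof of Proposition 4.2.* Take $L=n$.

For the first claim, let the outputs be $h(\theta,s)$ and $n^{-\beta/2}\theta'_s$, with a separate weight $\theta'_s$ for each input. One example removes all linearized variance from the first output. Thus $v_0\le3$, and
$$v_k=n^{-\beta}(1-2^{-d})^k\in[n^{-\beta}/2,\;n^{-\beta}]\qquad\text{for }1\le k\le n.$$
This gives (4) with $A=6$.

A posterior draw has the same gap as $\theta^\star$, and its winner is uniform on $\mathcal C$. Two different winners have opposite test signs with probability $1/2$. By (14) and (15), $\Delta\ge1/(2\sqrt n)$ with probability at least $(1-e^{-1})/8>1/13$.

For the second claim, use one output and replace $(\cdot)_+$ in (5) by $\min\{(\cdot)_+,\varepsilon\}$. The same argument gives $\mathbb P(\Delta>0)\ge(1-e^{-1})/4>1/7$. The Jacobian at $\hat\theta$ vanishes whenever its gap exceeds $\varepsilon$, and this has probability tending to one as $\varepsilon\to0$. ∎

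## B Related Works: Further Details and Discussions

**Ensemble Framework.** Lee et al. (2019), He et al. (2020), Zanger et al. (2026) and Plenk et al. (2026) relate ensembles to GPs in wide-network limits. Wilson et al. (2025, 2026) analyze the linearized model itself. Our results compare the linearized model with the exact posterior at finite width. Giving each member a random subset of the data is familiar from bootstrapped ensembles (Osband et al., 2016). Here the retention rate is itself random, with enough mass near zero for Lemma 3.2 to hold.

**Fisher Information Bounds.** Aras et al. (2019), extending Efroimovich's inequality, bound mutual information by Fisher information averaged over the prior. Similarly, the Gaussian Poincaré inequality bounds the Bayes risk by the GP variance for the averaged kernel $\mathbb EK_\theta$. Averaging first loses the dependence of the features on the weights. For the unit (5), $\mathbb EK_\theta$ has $d$ equal nonzero eigenvalues, although $K_\theta$ has rank one. Our bounds take the spectrum before averaging.

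Abbas et al. (2021) and Datres et al. (2024) use pointwise Fisher spectra in generalization bounds, with regularity assumptions on the Fisher field and dimension-dependent constants. Our convexity bound on $u$ is in the spirit of Opper & Vivarelli (1999). Rate–distortion bounds on Bayes risk appear in Hafez-Kolahi et al. (2021) and Jeon & Van Roy (2022). The passage from training to test inputs adapts the information argument of Xu & Raginsky (2017), and the statistic $\psi$ is that of Baraud & Birgé (2018).

**Measure Decompositions.** The closest predecessors of Theorem 3.1 are due to Eldan (2020) and El Alaoui & Montanari (2022). They trade information against the conditional covariance of $\theta$, for a general measure and a fixed matrix. We restrict to the Gaussian measure, but allow nonlinear functions and a matrix that varies arbitrarily with $\theta$.

The preprint arXiv:2612.50625 shows that Brenier rearrangement does not increase the Gaussian mean of the Jacobian's nuclear norm. That norm diverges with the dimension for the spectra in Corollary 3.7, whereas our bound remains finite. The cells of (5) form the simplicial partition of the multi-bubble theorem of Milman & Neeman (2022).

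Our proof uses the forward–backward martingales of Lyons & Zheng (1988) and the bottleneck functional of Tishby et al. (1999). Deriving a variance inequality from information contraction goes back to Ahlswede & Gács (1976); see also Anantharam et al. (2013). Refining a mixture until no refinement is profitable follows the strategy of Austin (2018). We have not found Lemma A.1 or Theorem 3.1 in earlier work.
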